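# Optimal Interior Regularity for Curl-Constrained Variational Inequalities in Ferromagnetic Shielding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional $\boldsymbol H(\mathbf{curl})$ variational inequality of static magnetic shielding, in which the induction $B=\operatorname{curl}A$ is subject to $|B|\le d$. Consider an open set on which the reluctivity and the obstacle are positive constants and the curl of the current density is locally bounded. We prove that $B$ is locally Hölder continuous there with the endpoint exponent $1/2$, and $|B|^2$ with exponent $2/3$. No bound on a Lagrange multiplier and no regularity of the free boundary is assumed. An explicit solution shows that the exponent $1/2$ cannot be increased. The main tool is a two-point estimate that couples a harmonic function in space with a function that is subharmonic only along a possibly nonintegrable field of planes.

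**Key words.** curl-constraints, ferromagnetic shielding, optimal regularity, two-phase estimates, Hencky plasticity

**MSC codes.** 35J87, 35B65, 35R35, 49N60

## 1. Introduction.

A magnetic shield keeps the induction in a protected region below a prescribed level. Caselli, Hensel, and Yousept [8] described the static regime by a variational inequality over

$$\mathcal K:=\{v\in \boldsymbol H_0(\mathbf{curl}) : |\operatorname{curl}v|\le d\text{ a.e. in }\Omega\}.$$

Given a current density $J$ and a reluctivity $\nu$, the problem is to find $(A,\phi)\in\mathcal K\times H_0^1(\Omega)$ with $\operatorname{div}A=0$ and

$$\int_\Omega\nu(\cdot,|\operatorname{curl}A|)\operatorname{curl}A\cdot\operatorname{curl}(v-A)+\int_\Omega\nabla\phi\cdot v\ge\int_\Omega J\cdot(v-A)\quad\forall v\in\mathcal K.\tag{VI}$$

They proved well-posedness, integrability results for the curl of a dual multiplier $\boldsymbol m$, and optimality conditions for the control of $J$. Their theory does not decide whether the shielded field $B=\operatorname{curl}A$ is continuous. Indeed, in [8, Theorem 4.4(iv)] the regularity of $\nu(\cdot,|B|)$ is a hypothesis.

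The planar counterpart of (VI) is elastic-plastic torsion. There, Brezis and Stampacchia [5] obtained $W^{2,p}$ estimates for the potential, and Caffarelli and Rivière [7] proved that the stress is Lipschitz for a constant load. These arguments use that the potential is scalar. For curl-constraints in space, existence theory is well developed [17, 18]. Locally, $B$ is also the stress of a scalar Hencky model. For such stresses one has the $H^1_{\rm loc}$ regularity of Seregin and of Bensoussan and Frehse; see [4] and [3, Section 4]. Finer information is available in the plane [3], as are continuity results for related degenerate equations [16]. We know of no published continuity theorem in three dimensions.

This paper determines the optimal Hölder exponent. Suppose that $\nu$ and $d$ are positive constants on an open set $\omega\subset\Omega$ and that $\operatorname{curl}J\in L^\infty_{\rm loc}(\omega)$. We prove (Theorem 5.4) that

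$$B\in C^{0,1/2}_{\rm loc}(\omega),\qquad |B|^2\in C^{0,2/3}_{\rm loc}(\omega).$$

The first exponent is optimal, even where the current vanishes (Theorem 6.1). Under the same hypotheses, $\operatorname{curl}\boldsymbol m\in C^{0,1/2}_{\rm loc}(\omega)$. Currents in $L^p_{\rm loc}(\omega)$ with $p>3$, including the optimal controls of [8], give Hölder continuity with a smaller exponent (Corollary 5.5). The material may be nonlinear and the obstacle discontinuous outside $\omega$. We do not treat nonconstant coefficients inside $\omega$ or boundary regularity, and we do not claim that $2/3$ is optimal.

The proof treats the magnetic field $H$ as having two phases, measured by

$$U=\tfrac12(1-|B|^2),\qquad V=(1-1/|H|)_+.$$

The function $U$ is subharmonic up to an error quadratic in $\nabla B$. The function $V$ is subharmonic, up to lower-order terms, only along the planes $B^\perp$. These planes are not tangent to a foliation where $J\cdot B\neq0$. Section 3 proves a product estimate that requires no integrability of the plane field. It plays the role of the Alt–Caffarelli–Friedman formula [1]; for uniformly elliptic anisotropic phases, compare [6, 19]. Its proof uses doubling of variables [14] with reflection coupling [15]. Sections 4 and 5 convert this estimate into flatness of the level sets of a scalar potential, and then into regularity of $B$.

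### 1.1. Preliminaries.

As in [8], $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with connected boundary, $0\le d\in L^2(\Omega)$, $J\in L^2(\Omega)^3$, and $\nu$ satisfies the monotonicity and Lipschitz conditions of [8, Assumption 1.1]. Write $J=J_{\rm sol}+\nabla\phi_J$ with $\operatorname{div}J_{\rm sol}=0$ and $\phi_J\in H_0^1(\Omega)$. By [8, Theorem 3.1], (VI) has a unique solution, and

$$\int_\Omega\nu(\cdot,|B|)B\cdot\operatorname{curl}(v-A)\ge\int_\Omega J_{\rm sol}\cdot(v-A)\quad\forall v\in\mathcal K.\tag{1.1}$$

*Assumption 1.1.* On an open set $\omega\subset\Omega$, we have $\nu\equiv\nu_\omega>0$ and $d\equiv d_\omega>0$.

Balls in $\mathbb R^3$ are denoted by $D_r(x)$ and discs in $\mathbb R^2$ by $D_r'(x')$, where $x=(x',x_3)$. The mean of $f$ over $D_r(x)$ is $(f)_{x,r}$. Centers at the origin are omitted. The symbol $\lesssim$ hides constants independent of the solution. A *bump of scale $r$* is a smooth compactly supported function with $|\nabla^i\zeta|\lesssim r^{-i}$ for $i=0,1,2$.

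## 2. Regularization of (VI).

Until Theorem 5.4 we work in normalized form. On a neighborhood of $\overline D_1$, let $\nu=d=1$ and

$$\operatorname{div}J=0,\qquad |J|\le1,\qquad|\operatorname{curl}J|\le1.\tag{2.1}$$

Then $J$ is continuous. For any center $x_0\in D_1$, the field

$$F(x):=\Big(\int_0^1tJ(x_0+t(x-x_0))\,dt\Big)\times(x-x_0)\tag{2.2}$$

satisfies $\operatorname{curl}F=J$ and $|F(x)|\le|x-x_0|$. The formal optimality system is

$$B=a(H):=\frac H{\max(1,|H|)},\qquad\operatorname{div}B=0,\qquad H=\nabla\varphi+F.\tag{2.3}$$

We approximate $B$ by solutions of (2.3) with bounded $H$. Our regularity estimates will not depend on that bound.

Fix a smooth nondecreasing function $m_0$ that vanishes exactly on $(-\infty,0]$. For $j\in\mathbb N$, set

$$\mu_j(\ell):=\frac1{1+je^{2\ell}m_0(\ell)},\qquad w_j(\ell):=\exp\Big(-\int_0^\ell(1-\mu_j)\Big),\qquad a_j(H):=w_j(\log|H|)H.$$

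Then $a_j(H)=H$ for $|H|\le1$, and $a_j\to a$ uniformly. Moreover, with $n=H/|H|$,

$$\mu_j'\le-2\mu_j(1-\mu_j),\qquad Da_j=w_jL,\qquad L:=I-(1-\mu_j)\,n\otimes n.\tag{2.4}$$

**Lemma 2.1.** *Let $J$ be smooth and satisfy (2.1).*

*(i) If $H$ is smooth, $\operatorname{curl}H=J$, and $\operatorname{div}a_j(H)=0$, then $V_j:=1-w_j(\log|H|)$ satisfies*

$$L:\nabla^2V_j\ge-3|\nabla V_j|-1\quad\text{in }\{V_j>0\}.\tag{2.5}$$

*(ii) For $\psi\in C^\infty(\overline D_1)$, the equation $\operatorname{div}a_j(\nabla\varphi_j+F)=0$ has a smooth solution with boundary values $\psi$. Its Lipschitz norm is bounded independently of $j$.*

*Proof.* We omit the index $j$ and work where $\ell:=\log|H|>0$. Put $P=I-n\otimes n$, $\ell_n=n\cdot\nabla\ell$, $q=e^{-\ell}J$, and $f=q\times n$. The equations give

$$\operatorname{div}n=-\mu\ell_n,\qquad\operatorname{curl}n=q-\nabla\ell\times n,\qquad(n\cdot\nabla)n=P\nabla\ell+f.$$

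Consequently,

$$\operatorname{div}f=e^{-\ell}n\cdot\operatorname{curl}J-2f\cdot\nabla\ell-|q|^2,$$

$$\operatorname{tr}(\nabla n)^2=|\nabla n|^2-|(n\cdot\nabla)n|^2-(q\cdot n)^2\ge-|q|^2.$$

Inserting these into $\operatorname{div}((n\cdot\nabla)n)=\operatorname{tr}(\nabla n)^2+n\cdot\nabla\operatorname{div}n$ yields

$$L:\nabla^2\ell\ge(1-\mu)|P\nabla\ell|^2-(\mu+\mu')\ell_n^2-e^{-\ell}(3|\nabla\ell|+1).\tag{2.6}$$

As a function of $\ell$, $V$ has derivatives $V'=w(1-\mu)$ and $V''=-w(1-\mu)^2-w\mu'$. Hence

$$L:\nabla^2V\ge-w\mu'|P\nabla\ell|^2-w\big(\mu'+\mu(1-\mu)(2-\mu)\big)\ell_n^2-3|\nabla V|-1,$$

and (2.4) proves (i).

For (ii) we use barriers and a gradient maximum principle; compare [9]. The equation reads $L:(\nabla^2\varphi+\nabla F)=0$, with $0<L\le I$ and $\operatorname{tr}L\ge2$. Thus $|\varphi-\psi|\le M(1-|x|^2)$, where $M$ depends only on $\psi$ and $F$. This bounds $H$ on $\partial D_1$. By (2.6),

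$$L:\nabla^2|H|\ge-3|\nabla|H||/|H|-1\quad\text{where }|H|>1.$$

Therefore $|H|+|x|^2$ has no interior maximum at which $|H|>2$. The resulting $C^1$ bound also holds for the data $(tF,t\psi)$, $0\le t\le1$. Existence follows from [12, Theorems 11.8 and 13.7], and smoothness from Schauder theory. ∎

Along a subsequence, $H_j:=\nabla\varphi_j+F$ converges weakly-$*$ to some $H=\nabla\varphi+F$. We have $\int a_j(H_j)\cdot(H_j-H)=0$ and

$$(a(H)-a(H'))\cdot(H-H')\ge|a(H)-a(H')|^2.\tag{2.7}$$

Hence $a_j(H_j)\to a(H)$ in $L^2$, and (2.3) holds.

*Definition 2.2.* A *regular solution* is a solution $(B,H)$ of (2.3) in $D_1$, with smooth $J$ satisfying (2.1), that is obtained as follows: along a sequence $j\to\infty$ there are uniformly bounded fields $H_j$ as in Lemma 2.1(i) with $H_j\rightharpoonup H$ and $a_j(H_j)\to B$ in $L^2$.

This class is preserved by rotations and by rescaling a sub-ball to $D_1$. Thus an estimate on $D_{1/2}$ gives one on each compact subset of $D_1$. Whenever a center $x_0$ is fixed, we take $F$ from (2.2) and choose $\varphi$ accordingly.

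**Lemma 2.3.** *The induction of (VI) is a limit in $L^2(D_1)$ of inductions of regular solutions.*

*Proof.* Let $\mathcal N$ be the orthogonal complement of $\nabla H^1(D_1)$. It equals $\operatorname{curl}\boldsymbol H_0(\mathbf{curl},D_1)$; see [2]. By (1.1),

$$B\text{ minimizes }\int_{D_1}\big(\tfrac12|\widetilde B|^2-F\cdot\widetilde B\big)\text{ over }\widetilde B\in B+\mathcal N,\ |\widetilde B|\le1.\tag{2.8}$$

Let $\Phi(H)=\max_{|\xi|\le1}(\xi\cdot H-\frac12|\xi|^2)$, so that $\nabla\Phi=a$. Since $\int\Phi$ is continuous on $L^2$, Fenchel duality [11, Chapter III] and (2.8) show that

$$\Gamma(\psi):=\int_{D_1}\Big(\Phi(\nabla\psi+F)+\tfrac12|B|^2-B\cdot(\nabla\psi+F)\Big)$$

has infimum zero over smooth $\psi$. Strong concavity in the definition of $\Phi$ gives $\Gamma(\psi)\ge\frac12\|a(\nabla\psi+F)-B\|_{L^2}^2$.

Choose $\psi$ with $\Gamma(\psi)$ small. Mollifying $J$ preserves (2.1) and changes $F$, and hence $\Gamma(\psi)$, arbitrarily little. For the mollified current, the potential $\varphi$ constructed above minimizes $\Gamma$ among functions with boundary values $\psi$, because $\operatorname{div}B=0$. Hence $\Gamma(\varphi)$ is small. ∎

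For a regular solution, we define

$$\rho=\max(1,|H|),\quad U=\tfrac12(1-|B|^2),\quad V=1-\rho^{-1},\quad S=|B|^2I-B\otimes B.$$

Difference quotients and (2.7) show that $B\in H^1_{\rm loc}$; this uses only (2.3), the boundedness of $H$, and the smoothness of $F$. We may therefore set $g=\operatorname{tr}(\nabla B)^2$ and $Y=\operatorname{curl}B\times B$. Since $\operatorname{div}B=0$,

$$\operatorname{div}Y=\Delta U+g,\qquad\operatorname{div}S=-Y-\nabla U,\qquad\int g\zeta=\int(B-e)\otimes(B-e):\nabla^2\zeta\tag{2.9}$$

for all constant vectors $e$ and test functions $\zeta$. Our scale-invariant quantities are

$$\varepsilon(x,r)=\big(|B-(B)_{x,r}|^2\big)_{x,r}^{1/2},\qquad G(x,r)=\frac1r\int_{D_r(x)}(g+2),$$

$$\overline U(x,r)=(U)_{x,r},\qquad\overline V(x,r)=\operatorname*{ess\,sup}_{D_r(x)}V.$$

**Lemma 2.4.** *For a regular solution, $g\ge-1$, and $\sigma:=\Delta U+g+2$ is a nonnegative measure. Provided the balls involved lie in $D_1$,*

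$$G(x,r)\lesssim\varepsilon(x,2r)^2+r^2,\tag{2.10}$$

$$\sigma(D_r(x))+\frac1r\int_{D_r(x)}|\nabla U|\lesssim r\big(\overline U(x,4r)+G(x,4r)\big),\tag{2.11}$$

$$\overline U(x,r)\le\overline U(x,R)+C\int_r^RG(x,t)\frac{dt}t\quad(r\le R),\tag{2.12}$$

$$\sigma(D_r(x))\lesssim r\big(\overline V(x,2r)+r\big)\quad\text{if }\overline V(x,2r)\le\tfrac12.\tag{2.13}$$

*Proof.* Define $U_j$ and $g_j$ from $B_j=a_j(H_j)$. With $M=Da_j(H_j)$ and $N=M^{1/2}\nabla H_jM^{1/2}$, we have

$$g_j=|N_{\rm sym}|^2-|N_{\rm skew}|^2\ge-1.$$

In $\{U_j>0\}$ we have $\operatorname{curl}B_j=J$, so

$$\Delta U_j+g_j=B_j\cdot\operatorname{curl}J-|J|^2\ge-2.\tag{2.14}$$

Kato's inequality gives $\Delta(U_j)_++g_j+2\ge0$. By (2.9), $g_j\to g$ in distributions, which proves the first two assertions.

Estimate (2.10) follows from (2.9). Testing $\sigma$ with a bump bounds the total variation of $\Delta U=\sigma-(g+2)$ on $D_{2r}(x)$. The interior $W^{1,1}$ estimate for the Laplacian then gives (2.11). The mean value formula gives (2.12).

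Finally, test $\operatorname{curl}(\rho B)=J$ with $B\times\nabla\zeta$. We have $B\cdot\operatorname{curl}(B\times\nabla\zeta)=S:\nabla^2\zeta-\nabla U\cdot\nabla\zeta$, and $\nabla U=0$ a.e. on $\{\rho>1\}$. Thus

$$\int Y\cdot\nabla\zeta=\int J\cdot(B\times\nabla\zeta)-\int(\rho-1)S:\nabla^2\zeta,$$

which yields (2.13). ∎

**Lemma 2.5.** *Consider a regular solution, a center $x_0\in D_{3/4}$, and $t\in\mathbb R$. For small $r$,*

$$\int_{D_r(x_0)\cap\{|\varphi-t|<r\}}|\operatorname{curl}B|^2\lesssim\frac r{|\log r|}.\tag{2.15}$$

*If $r\le\kappa\le1$ and $|F|\le\kappa$ on $D_{4r}(x)\subset D_1$, then every bump $\zeta$ of scale $r$ supported in $\overline D_r(x)$ satisfies*

$$\Big|\int_{\{\varphi>t\}}S:\nabla^2\zeta\Big|\lesssim r\big(\kappa+\overline U(x,4r)+G(x,4r)\big).\tag{2.16}$$

*Proof.* Write $\Sigma_l=\{|\varphi-t|<l\}$. Test $\operatorname{div}B=0$ with a cutoff times the truncation of $\varphi-t$ at $\pm l$. Since $B\cdot\nabla\varphi\ge\frac12\rho|B|^2-\frac12|F|^2$, we get

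$$\int_{D_r(x)\cap\Sigma_l}\rho|B|^2\lesssim lr^2\quad\text{if }l\ge r\sup_{D_{2r}(x)}|F|^2.\tag{2.17}$$

Let $\rho_k$ be mollifications of $\rho$. Since $B\in H^1_{\rm loc}$ and $\rho\in L^\infty$, the commutator lemma [10, Lemma II.1] gives $B\times\nabla\rho_k\to\rho\operatorname{curl}B-J$ in $L^2_{\rm loc}$. Test $\operatorname{div}Y\ge-2$ with $\xi^2\rho_k$, where $\xi$ is Lipschitz with compact support. Using $Y\cdot z=\operatorname{curl}B\cdot(B\times z)$ and Young's inequality, we obtain

$$\int\xi^2\rho|\operatorname{curl}B|^2\lesssim\int\rho\big(|B\times\nabla\xi|^2+\xi^2\big).\tag{2.18}$$

We use $\xi=\chi\Theta(\varphi)$, where $\Theta$ is a cutoff equal to one on $[t-l,t+l]$ and supported in $[t-2l,t+2l]$. Note that $B\times\nabla\varphi=-B\times F$ and $\rho\le1+\rho|B|^2$.

For (2.15), take $l=r$ and let $\chi$ be the logarithmic cutoff between the radii $r$ and $R=r^{2/3}$. By (2.17) on dyadic balls, the right side of (2.18) is at most $C(r/|\log r|+R^4/r+R^3)$.

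For (2.16), take $l=\kappa r$ and an ordinary cutoff. This gives $\int_{D_r(x)\cap\Sigma_l}|\operatorname{curl}B|^2\lesssim l$. Together with (2.17), it follows that

$$\int_{D_r(x)\cap\Sigma_l}\big(r|Y|+|S|\big)\lesssim lr^2.\tag{2.19}$$

Let $T$ increase linearly from $0$ to $1$ on $[t,t+l]$ and be constant elsewhere. Since $Y\cdot H=0$ and $SH=0$, the identities (2.9) give

$$\int T(\varphi)S:\nabla^2\zeta=-\int T(\varphi)\zeta\,(d\sigma-2\,dx)+\int T(\varphi)\nabla U\cdot\nabla\zeta+\int T'(\varphi)F\cdot(\zeta Y+S\nabla\zeta).$$

Estimates (2.11) and (2.19) bound the right side as claimed. By (2.19), replacing $T(\varphi)$ with the indicator of $\{\varphi>t\}$ costs at most $Cl$. ∎

## 3. A two-point estimate.

**Lemma 3.1.** *Let $r\le1$, and let $W,V:\overline D_r\to[0,1]$ be continuous with disjoint supports. Suppose that $W$ is harmonic where it is positive. Suppose that, where it is positive, $V$ is $C^2$ and satisfies (2.5) for symmetric matrices $L(y)$ with eigenvalues $1,1,\mu(y)$, $0\le\mu\le1$. Then, with an absolute constant,*

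$$W(x)\sqrt{V(y)}\le C\,|x-y|/r\qquad(x,y\in D_{r/2}).$$

*Proof.* By scaling, let $r=1$. Put

$$\widetilde W=W+W^2,\qquad\chi(x)=(\tfrac9{16}-|x|^2)_+^4,\qquad\psi(z)=\log|z|-|z|^{1/2}.$$

Since the supports are disjoint, $\chi(x)\widetilde W(x)\sqrt{V(y)}\,e^{-\psi(x-y)}$ attains its maximum $M$. Suppose that $M$ is large. At a maximum point, write $x-y=sz$ with $|z|=1$. Then

$$s\lesssim1/M,\qquad\chi\gtrsim s,\qquad1/V\lesssim\widetilde W^2/(M^2s^2).\tag{3.1}$$

In particular, both points are interior, $|\nabla\log\chi|\lesssim s^{-1/4}$, and $|\nabla^2\log\chi|\lesssim s^{-1/2}$.

Let $\vartheta=1-\frac12\sqrt s$ and $Q=I-2z\otimes z$. Then $\nabla\psi=\vartheta z/s$ and $\nabla^2\psi\le\vartheta Q/s^2$. The first-order conditions are

$$\nabla\log(\chi\widetilde W)=\vartheta z/s,\qquad\nabla\log V=-2\vartheta z/s.$$

Set $X_1=\nabla^2\log(\chi\widetilde W)(x)$ and $X_2=\frac12\nabla^2\log V(y)$. From $\Delta\widetilde W\ge\frac29|\nabla\widetilde W|^2$ and (2.5),

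$$\operatorname{tr}X_1+L:X_2\ge-\frac{\vartheta^2}{s^2}(1+2Lz\cdot z)+\frac{2\vartheta^2\widetilde W}{9s^2}-Cs^{-5/4}-\frac1{2V}.\tag{3.2}$$

Let $\xi_i$ be orthonormal eigenvectors of $L(y)$ with eigenvalues $c_i^2$, where $(c_i)=(1,1,\sqrt\mu)$. Apply the second-order condition in the directions $(Q\xi_i,c_i\xi_i)$ and sum. Since $Q$ is a reflection,

$$\operatorname{tr}X_1+L:X_2\le\frac\vartheta{s^2}\sum_i\big((1+c_i^2)Q\xi_i\cdot\xi_i-2c_i\big)=\frac\vartheta{s^2}\big(-1-2Lz\cdot z+\mu-2\sqrt\mu\big).$$

Combining this with (3.1) and (3.2) gives

$$\frac\vartheta2s^{-3/2}+\frac{2\vartheta^2\widetilde W}{9s^2}\le Cs^{-5/4}+\frac{C\widetilde W^2}{M^2s^2}.$$

This is impossible for large $M$, because $s\lesssim1/M$ and $\widetilde W\le2$. ∎

**Proposition 3.2.** *Consider a regular solution and $x\in D_{3/4}$. Suppose that $G(x,r)\lesssim\tau+r^b$ for $r\le1/8$, where $\tau\ge0$ and $0<b\ne1$. Then, for $r\le1/8$ and $0<v\le\overline V(x,r)$,*

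$$\overline U(x,r)\lesssim\tau(1+|\log v|)+(r/\sqrt v)^{\min(b,1)}.\tag{3.3}$$

*Proof.* All balls are centered at $x$. Put $r_i=2^{-i-4}$. We may assume $r\le r_0/8$. Let $N$ be the last index with $r_N\ge8r$, and set $A_i=D_{r_i}\setminus D_{r_{i+1}}$ for $i<N$ and $A_N=D_{r_N}$.

Take a regular value $c>0$ of $U_j$ and let $O=D_{r_0}\cap\{U_j>c\}$. This set satisfies an exterior sphere condition. Let $W_i$ solve $-\Delta W_i=(g_j+2)\mathbf 1_{A_i}$ in $O$ with zero boundary values. Let $W_*$ be harmonic in $O$ with boundary values $U_j-c$. Extended by zero, these functions are continuous in $D_{r_0}$, and their supports do not meet that of $V_j$. By (2.14),

$$(U_j-c)_+\le W_*+\sum_iW_i.$$

Each $W_i$ lies below the Newtonian potential of its source. Hence, with $G_j$ defined from $g_j$,

$$W_i\lesssim G_j(x,r_i)\ \text{ on }\overline D_{r_i/4}\quad(i<N),\qquad(W_N)_{x,r}\lesssim G_j(x,r_N).$$

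Apply Lemma 3.1 to $W_*$ and to the normalized $W_i$, $i<N$, and let $c\to0$. With $v_j=\sup_{D_r}V_j$, we get

$$((U_j)_+)_{x,r}\lesssim\frac r{\sqrt{v_j}}+\sum_{i=0}^NG_j(x,r_i)\min\Big(1,\frac r{r_i\sqrt{v_j}}\Big).$$

Since $|H_j|\le(1+o(1))/(1-v_j)$ in $D_r$, weak convergence gives $\liminf v_j\ge v$. Also, $\limsup G_j(x,r_i)\lesssim G(x,2r_i)$. Passing to the limit and summing proves (3.3). ∎

## 4. Level sets of the scalar potential.

Where $|F|\le1$, we have $|\nabla\varphi|\le B\cdot\nabla\varphi+3$. Thus, for $\zeta\ge0$ and bounded nondecreasing Lipschitz $T$,

$$\int\zeta|\nabla T(\varphi)|\le-\int T(\varphi)B\cdot\nabla\zeta+3\int\zeta T'(\varphi).\tag{4.1}$$

Taking $T=\arctan$, we see that any sequence of potentials, with arbitrary additive constants, has a subsequence converging a.e. in $[-\infty,\infty]$.

**Lemma 4.1.** *As $r\to0$, $\varepsilon(x,r)\to0$ uniformly over regular solutions and $x\in D_{3/4}$.*

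*Proof.* Rescale a sequence of solutions about points $x_k$ by radii $r_k\to0$. We obtain $(B_k,\varphi_k,F_k)$ on expanding balls, with $F_k\to0$ locally uniformly and, along a subsequence, $B_k\rightharpoonup B$ weakly-$*$. We must show that $B$ is constant and that the convergence is strong in $L^2_{\rm loc}$.

*Step 1 (calibrated sets).* Call $E\subset\mathbb R^3$ calibrated if

$$\int\zeta\,d|D\mathbf 1_E|\le-\int_EB\cdot\nabla\zeta\quad\text{for all test functions }\zeta\ge0.$$

The reverse inequality always holds, since $\operatorname{div}B=0$ and $|B|\le1$. Hence calibrated sets minimize perimeter under compact perturbations. In $\mathbb R^3$, such a set is trivial or a half-space [13, Theorem 17.3].

By submodularity of perimeter, unions and intersections of calibrated sets are calibrated. A half-space and its complement cannot both be calibrated. It follows that all calibrated half-spaces have the same inner normal $e$.

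*Step 2 (limits of potentials).* Fix a ball $D$. Subtract from $\varphi_k$ its median on $D$, and pass to an a.e. limit $\varphi_\infty$. Use (4.1) with $T$ rising linearly from $0$ to $1$ on $[M,2M]$, or on $[-2M,-M]$. Letting $k\to\infty$ and then $M\to\infty$ shows that $\{\varphi_\infty=\infty\}$ and $\{\varphi_\infty>-\infty\}$ are calibrated. Thus $Z=\{|\varphi_\infty|<\infty\}$ is a null set, a slab, a half-space, or $\mathbb R^3$.

For $\Theta\in C_c^1(\mathbb R)$, (2.15) gives

$$\operatorname{curl}(\Theta(\varphi_k)B_k)=\Theta(\varphi_k)\operatorname{curl}B_k-\Theta'(\varphi_k)F_k\times B_k\to0\quad\text{in }L^2_{\rm loc}.$$

Letting $\Theta\uparrow1$ in the limit, we find $\mathbf 1_ZB=\nabla\psi$. The Lipschitz function $\psi$ is harmonic in $Z$ and constant on each boundary plane. By reflection and Liouville's theorem, $B$ is constant on $Z$. If $Z=\mathbb R^3$, the div-curl lemma applied to $\Theta(\varphi_k)B_k\cdot B_k$ gives strong convergence, and we are done.

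*Step 3 (the remaining case).* Suppose that $Z\ne\mathbb R^3$ for every $D$. If $|Z\cap D|>0$, calibration of a boundary plane forces $B=e$ on $Z$. Then each parallel plane in $Z$ bounds a calibrated half-space. If $|Z\cap D|=0$, the choice of the median shows that $\{\varphi_\infty=\infty\}$ occupies exactly half of $D$.

Therefore $\{y\cdot e>c\}$ is calibrated for a dense set of $c$, and hence for all $c$. Integration in $c$ gives $B\cdot e\ge1$. Thus $B=e$, and $|B_k|\le1$ implies strong convergence. ∎

For a unit vector $e$, we shall often use the identity $1-B\cdot e=U+\frac12|B-e|^2$.

**Lemma 4.2.** *There is $c_0>0$ with the following property. If $|e|=1$, $|F|\le c_0$ on $D_{4r}(x)\subset D_1$, and $(1-B\cdot e)_{x,4r}\le c_0$, then*

$$\pm(\varphi(y)-\varphi(x))>0\quad\text{for }y\in D_{2r}(x)\text{ with }\pm(y-x)\cdot e\ge r.$$

*Proof.* Normalize $x=0$, $r=1$, $e=e_3$, and treat the upper sign. If the claim fails, there is a sequence with $B_k\to e_3$ in $L^2(D_4)$, $F_k\to0$, and $\varphi_k(y_k)\le0=\varphi_k(0)$, where $y_k\to y\in\overline D_2$ and $y_3\ge1$. Let $\varphi_k\to\varphi_\infty$ a.e. We have

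$$|\nabla\varphi|-\partial_3\varphi\le(B-e_3)\cdot\nabla\varphi+U+2|F|,\qquad|\nabla\varphi|\ge1-2U-|F|.$$

Multiply by $\zeta T'(\varphi_k)$ with $T=\arctan$, integrate, and pass to the limit. It follows that $\varphi_\infty$ depends only on $x_3$, and that $\partial_3T(\varphi_\infty)\ge T'(\varphi_\infty)$. So $\varphi_\infty$ is nondecreasing, and strictly increasing where finite. For some $c>0$, either $\varphi_\infty\le-c$ near $0$ or $\varphi_\infty\ge c$ near $y$.

For $l<l'$, (4.1) with $T(t)=\min((t-l)_+,l'-l)$ and Sobolev's inequality give

$$(l'-l)\,|\{\varphi_k>l'\}\cap\{\zeta=1\}|^{2/3}\lesssim\big(1+(l'-l)\|\nabla\zeta\|_\infty\big)\,|\{\varphi_k>l\}\cap\operatorname{supp}\zeta|$$

for cutoffs $\zeta$. By De Giorgi's iteration, an upper bound for $\varphi_\infty$ on a ball also bounds $\limsup_k\sup\varphi_k$ on smaller balls. The same holds for $-\varphi_k$. Both alternatives are therefore impossible. ∎

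We next show that level sets are approximately harmonic graphs. Take a center in $D_{3/4}$ as the origin, and fix radii $0<h\le s\le R_*$. Put

$$\delta(x,r)=r+s+(1-B_3)_{x,100r},$$

and assume, for a sufficiently small absolute $c_1$, that

$$\delta(x,r)\le c_1\qquad(x\in D_s,\ h\le r\le R_*).\tag{4.2}$$

For $t\in\varphi(D_s)$, define the height function

$$f_t(y')=-7R_*+\big|\{y_3\in(-7R_*,7R_*):\varphi(y',y_3)\le t\}\big|.$$

Fix a radial planar mollifier $\eta$ that is positive exactly on $D_1'$, and write $f^r=\eta_r*f$. For $r\ge s$, also put

$$\widetilde\delta(r)=r+\overline U(100r)+G(100r)+r^{-3}\int_{D_{100r}\cap\varphi^{-1}(\varphi(D_s))}|B-e_3|^2.$$

The last integral sees only level sets that meet $D_s$. This restriction is needed to reach the endpoint exponent.

**Lemma 4.3.** *Assume (4.2). Let $x\in D_s$, $t=\varphi(x)$, and $h\le r\le R_*$. Then $|f_t-x_3|\le3r$ on $D'_{3r}(x')$, and*

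$$|\nabla^k(f_t^r-f_t^{r/2})|\lesssim r^{1-k}\delta(x,r)\quad\text{on }D'_{2r}(x'),\quad k=0,1,2.\tag{4.3}$$

*If $t<t'$ belong to $\varphi(D_s)$, then $u=f_{t'}-f_t\ge0$ satisfies*

$$|\nabla^k(u^r-u^{r/2})(0)|\lesssim r^{1-k}\widetilde\delta(r),\qquad s\le r\le R_*,\quad k=0,1.\tag{4.4}$$

*Proof.* Lemma 4.2 gives

$$\pm(\varphi(y)-\varphi(x))>0\quad\text{if }\max(h,|y'-x'|)\le\pm(y_3-x_3)\le8R_*.\tag{4.5}$$

This proves the first assertion.

Let $\zeta$ be a planar bump of scale $r$ supported in $D'_{3r}(x')$. Let $\chi(y_3)$ be a cutoff equal to one for $|y_3-x_3|\le3r$ and to zero for $|y_3-x_3|\ge4r$. Then

$$S:\nabla^2(\zeta\chi)=\chi\Delta'\zeta-2\chi'B'\cdot\nabla'\zeta+O\big(r^{-2}(1-B_3)\big).\tag{4.6}$$

Integrate over $\{\varphi>t\}$. The first term gives $-\int f_t\Delta'\zeta$. By (4.5), the second involves exactly the upper part $\chi_+'$ of $\chi'$. Since $\operatorname{div}B=0$,

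$$\int\chi_+'B'\cdot\nabla'\zeta=\int(1-B_3)\zeta\chi_+''.$$

Hence (2.10) and (2.16) yield $|\int f_t\Delta'\zeta|\lesssim r\delta(x,r)$. The radial function $\eta-\eta_{1/2}$ has mean zero, so it is the Laplacian of a smooth function supported in $\overline{D'_1}$. This gives (4.3).

For (4.4), take $\zeta$ supported in $\overline{D'_r}$, center $\chi$ at zero, and integrate (4.6) over $\{t<\varphi\le t'\}$. By (4.5), the term containing $\chi'$ vanishes there. The remainder is integrated only over this set. Subtracting (2.16) at the two levels gives $|\int u\Delta'\zeta|\lesssim r\widetilde\delta(r)$. ∎

## 5. Optimal regularity.

When $V$ is small, $B$ is nearly harmonic. Indeed, if $\overline V(s)\le1/2$, then $|B-\nabla\varphi|\le2\overline V(s)+s$ in $D_s$. Comparison with the harmonic extension of $\varphi|_{\partial D_s}$ gives

$$\varepsilon(\theta s)\le C_0\theta\,\varepsilon(s)+C_\theta(\overline V(s)+s),\qquad0<\theta<\tfrac12.\tag{5.1}$$

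For $\overline V(s)>1/2$ this inequality is trivial. When $V$ is not small, we use the next lemma. All sums run over *dyadic* radii $r=2^ks$, $k\in\mathbb Z$.

**Lemma 5.1.** *Let $h\le s<R\le R_*$ be dyadic, and assume (4.2). Suppose that*

$$\frac hs+\frac s{R_*}+\sum_{h\le r\le R_*}\min\Big(\frac rs,\frac sr\Big)\sup_{x\in D_s}\delta(x,r)\le\lambda,\tag{5.2}$$

$$\frac sR\overline V(100R)+\sum_{s\le r\le R}\widetilde\delta(r)\le\lambda.\tag{5.3}$$

*Then $\varepsilon(s/2)^2\lesssim\lambda^2+\lambda E$, where $E=(|B-e_3|)_{0,100s}$.*

*Proof. Step 1 (each level set is flat).* Let $x\in D_s$ and $t=\varphi(x)$. Summing (4.3) with $k=0$ from $h$ to $s$ gives $|x_3-f_t^s(x')|\lesssim\lambda s$. Summing it with $k=2$ from $s$ to $R_*$, and using $|\nabla^2f_t^{R_*}|\lesssim1/R_*$, gives $|\nabla^2f_t^s|\lesssim\lambda/s$ on $D_s'$.

*Step 2 (the level sets are parallel).* Let $u=f_{t'}-f_t$ as in Lemma 4.3. By (4.4) and (5.3),

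$$u^R(0)\lesssim s+\lambda R,\qquad|\nabla u^s(0)|\lesssim|\nabla u^{R/2}(0)|+\lambda.$$

If $\overline V(100R)\ge1/2$, positivity of $u$ gives $|\nabla u^{R/2}(0)|\lesssim u^R(0)/R\lesssim\lambda$.

Otherwise, $\rho\le2$ in $D_{100R}$. For a.e. $y'\in D_R'$, (4.5) gives

$$u(y')-(t'-t)=\int_{-3R}^{3R}\mathbf 1_{\{t<\varphi\le t'\}}(1-\partial_3\varphi)\,dy_3.$$

Here $|1-\partial_3\varphi|\lesssim\overline V(100R)+(1-B_3)+R$. Therefore

$$|\nabla u^{R/2}(0)|\lesssim\overline V(100R)\,u^R(0)/R+\widetilde\delta(R)\lesssim\lambda.$$

In both cases, the slopes $\nabla f_t^s(0)$ agree up to $C\lambda$. With the nondecreasing function $c(t)=f_t^s(0)$ and a fixed $p\in\mathbb R^2$, we obtain

$$|x_3-p\cdot x'-c(\varphi(x))|\lesssim\lambda s\quad\text{in }D_s.\tag{5.4}$$

*Step 3 (a Lipschitz profile).* For $t<t'$, put $T=\min((\varphi-t)_+,t'-t)$. Almost everywhere,

$$\mathbf 1_{\{t<\varphi\le t'\}}\le B\cdot\nabla T+2U+|F|.$$

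Integrate against $\eta_s(y')\chi(y_3)$, where $\chi$ is a cutoff between $|y_3|=3s$ and $|y_3|=4s$. The contribution of $\partial_3T$ is $t'-t$. Integrating $(B-e_3)\cdot\nabla T$ by parts, we find

$$c(t')-c(t)\le\Lambda(t'-t)+C\lambda s,\qquad\Lambda=1+CE.$$

The function $t'\mapsto\inf_{t\le t'}(c(t)+\Lambda(t'-t))$ is thus nondecreasing, $\Lambda$-Lipschitz, and within $C\lambda s$ of $c$. Dividing (5.4) by $|(-p,1)|$, we obtain a unit vector $e$ and a function $\hat c$ such that

$$0\le\hat c'\le\Lambda,\qquad|\hat c(\varphi)-e\cdot x|\lesssim\lambda s\quad\text{in }D_s.$$

*Step 4 (Caccioppoli inequality).* Since $(B-e)\cdot H\ge-U$,

$$(B-e)\cdot\nabla(\hat c(\varphi)-e\cdot x)\ge\tfrac12|B-e|^2-(\Lambda-1)U-\Lambda|B-e||F|.$$

Test $\operatorname{div}(B-e)=0$ with $\zeta^2(\hat c(\varphi)-e\cdot x)$, where $\zeta$ is a cutoff in $D_s$. As $\overline U(s)+s\lesssim\lambda$, Young's inequality gives $(|B-e|^2)_{0,s/2}\lesssim\lambda^2+\lambda E$. ∎

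We now describe a choice of scales that will be used twice. Suppose that $G\lesssim\tau+r^b$ with $b\ne1$, and put $\bar b=\min(b,1)$. Given $s$ and a small $\lambda_1\ge s^{1/2}$, let $h$ and $R_*$ be the largest dyadic radii not exceeding $\lambda_1s$ and $s/\lambda_1$. Let $R$ be the first dyadic radius $r\ge s$ with

$$\overline V(100r)\le r/R_*.$$

Then $R\le R_*$ and $s\overline V(100R)/R\le2\lambda_1$. Our aim is the inequality

$$\varepsilon(\theta s)\le C_0\theta\,\varepsilon(100s)+C_\theta\lambda,\tag{5.5}$$

with $C_0$ independent of $\theta$. If $R=s$, it follows from (5.1) with $\lambda=\lambda_1$. If $R>s$, then $\overline V(100r)\ge r/(2R_*)$ for dyadic $r\in[s,R]$, and $\overline V(100s)\ge\lambda_1$. Proposition 3.2 gives

$$\overline U(200r)\lesssim\tau|\log\lambda_1|+\begin{cases}(rR_*)^{\bar b/2},&s\le r\le R,\\(r\lambda_1^{-1/2})^{\bar b},&s\le r\le R_*.\end{cases}\tag{5.6}$$

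In this case, rotate so that $(B)_{0,100s}$ is a nonnegative multiple of $e_3$. Then

$$|(B)_{0,100s}-e_3|\le2\overline U(100s)+\varepsilon(100s)^2.\tag{5.7}$$

Lemma 5.1 and Young's inequality therefore yield (5.5), once (4.2), (5.2), and (5.3) have been checked.

**Proposition 5.2.** *For each $\alpha<1/2$, the inductions of regular solutions are uniformly bounded in $C^{0,\alpha}(D_{1/2})$.*

*Proof.* Fix $\beta\in(2\alpha,1)$. Suppose that, for some small $\tau>0$,

$$\varepsilon(x,r)^2\le\tau+r^\beta\quad\text{whenever }D_r(x)\subset D_1.\tag{5.8}$$

By (2.10), we may use $b=\beta$ in the construction above, at any center in $D_{1/2}$. For small $s$, take $\lambda_1=\tau+s^{\beta/(1+\beta)}$, so that $R_*^\beta\le\lambda_1$.

Suppose that $R>s$. There are $O(|\log\lambda_1|)$ dyadic radii between $h$ and $R_*$. Comparing successive means and using (5.6)–(5.8), we get

$$(|B-e_3|^2)_{x,100r}\lesssim\lambda_1|\log\lambda_1|^2\qquad(x\in D_s,\ h\le r\le R_*).$$

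By (2.12) and (5.6), the same bound holds for $\delta(x,r)$ when $h\le r\le s$, and for $\widetilde\delta(r)$ when $s\le r\le R$. For $s\le r\le R_*$,

$$\delta(x,r)\lesssim\lambda_1|\log\lambda_1|^2+(r\lambda_1^{-1/2})^\beta.$$

Since $R_*\lambda_1^{-1/2}\le s^{1/4}$, condition (4.2) holds. Since $(s\lambda_1^{-1/2})^\beta\le\lambda_1$, conditions (5.2) and (5.3) hold with $\lambda=C\lambda_1|\log\lambda_1|^3$.

Choose $\gamma<1$ with $\gamma>\max(\frac34,\frac{1+\beta}2)$. Iterating (5.5) with a fixed small $\theta$ gives

$$\varepsilon(x,s)^2\lesssim\tau^{2\gamma}+s^{2\gamma\beta/(1+\beta)}\qquad(x\in D_{1/2},\ s\le\tfrac12).$$

The two exponents exceed $3/2$ and $\beta$, respectively. Hence there are $\tau_0,r_*\in(0,\frac12)$, depending only on $\beta$, such that for $\tau\le\tau_0$ the solution rescaled from $D_{r_*}$ satisfies (5.8) with $\tau^{3/2}$ in place of $\tau$.

By Lemma 4.1, a fixed rescaling about any point of $D_{1/2}$ satisfies (5.8) with $\tau_0$. After $k$ repetitions,

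$$\varepsilon(0,s)^2\le\tau_0^{(3/2)^k}+(s/r_*^k)^\beta\qquad(s\le r_*^k).$$

Take the least $k$ with $\tau_0^{(3/2)^k}\le s$. For small $s$ this gives $\varepsilon(0,s)^2\lesssim s^\beta|\log s|^C$. Campanato's criterion completes the proof. ∎

To reach the endpoint we need $b>1$ in Proposition 3.2. Estimate (2.10) cannot provide this, even for $C^{0,1/2}$ fields. The gain comes from better regularity along level sets.

**Lemma 5.3.** *For regular solutions, $G(x,s)\lesssim s^{1.03}$ for $x\in D_{1/2}$ and $s\le1/8$.*

*Proof.* Take $x$ as the origin, let $s$ be small, and set $r=s^{0.9}$. We use Proposition 5.2 with $\alpha=0.49$.

If $\overline V(r)\le s^{0.6}$, iteration of (5.1) gives

$$\varepsilon(2s)\lesssim(s/r)^{0.9}r^{0.49}+s^{0.6}\lesssim s^{0.53},$$

and (2.10) proves the claim.

Otherwise, (3.3) with $b=0.98$, followed by (2.12), gives $U\lesssim s^{0.58}$ throughout $D_{200r}$. Choose $e_3=B(0)/|B(0)|$. Then

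$$|B(y)-e_3|\lesssim|y|^{0.49}+s^{0.58},\qquad1-B_3\lesssim s^{0.58}\quad\text{in }D_{200r}.$$

Lemma 4.3 applies with the radii $s^2\le3s\le r$, and $\delta\lesssim s^{0.58}$. Since $\nabla\varphi=\rho B-F$, the level sets are the Lipschitz graphs of the functions $f_t$, and

$$\nabla f_t(y')=-B'(y',f_t(y'))+O(s^{0.58}).$$

Let $y\in D_{3s}$ and $t=\varphi(y)$. Hölder continuity at the scale $s^2$, followed by (4.3) with $k=1$, gives

$$B'(y)=-\nabla f_t^r(y')+O(s^{0.58}|\log s|).$$

Also, $|\nabla^2f_t^r|\lesssim r^{0.49-1}$ on $D'_{3s}$. Therefore $B'$ oscillates by $O(s^{0.54})$ on each level set in $D_{3s}$.

The level set through $y\in D_{2s}$ meets the vertical axis at height $y_3+O(s^{1.49})$. Consequently,

$$|B'(y)-B'(0,y_3)|\lesssim s^{0.54}\quad\text{in }D_{2s}.$$

Use the last identity in (2.9) with $e=e_3$ and a cutoff $\zeta$ between $D_s$ and $D_{2s}$. Products containing $B_3-1$ are $O(s^{0.49+0.58})$. In the remaining term $\int B'\otimes B':\nabla'^2\zeta$, we may subtract $(B'\otimes B')(0,y_3)$, whose contribution is zero. The difference is $O(s^{0.49+0.54})$. Thus $|\int g\zeta|\lesssim s^{2.03}$. ∎

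**Theorem 5.4.** *Let Assumption 1.1 hold, and let $\operatorname{curl}J\in L^\infty_{\rm loc}(\omega)$. Then the induction of (VI) satisfies*

$$B\in C^{0,1/2}_{\rm loc}(\omega),\qquad|B|^2\in C^{0,2/3}_{\rm loc}(\omega).$$

*More precisely, suppose that $D_{2R}(x_0)\Subset\omega$ and*

$$R|J_{\rm sol}|\le\nu_\omega d_\omega,\qquad R^2|\operatorname{curl}J|\le\nu_\omega d_\omega\quad\text{in }D_{2R}(x_0).$$

*Then, for $x,y\in D_{R/2}(x_0)$ and an absolute constant $C$,*

$$|B(x)-B(y)|\le Cd_\omega\Big(\frac{|x-y|}R\Big)^{1/2},\qquad\big||B(x)|^2-|B(y)|^2\big|\le Cd_\omega^2\Big(\frac{|x-y|}R\Big)^{2/3}.$$

*Proof.* The field $J_{\rm sol}$ is divergence-free with locally bounded curl, so it is locally bounded in $\omega$. The hypotheses on $R$ therefore hold for all small $R$. By scaling and Lemma 2.3, it suffices to prove both estimates for regular solutions.

*Step 1 (the exponent $1/2$).* By Lemma 5.3, we may use the choice of scales preceding Proposition 5.2 with $\tau=0$, $b=1.03$, and $\lambda_1=s^{1/2}$. Thus $R_*\le s^{1/2}$. In this step, $R$ denotes the stopping radius of that construction.

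Suppose that $R>s$. By (5.6), $\overline U(200s)\lesssim s^{3/4}$. Proposition 5.2 and (5.7) give $|B-e_3|\lesssim r^{0.49}$ on $D_{200r}$ for $s\le r\le R_*$. Using (2.12) and (5.6), we find

$$\delta(x,r)\lesssim s^{3/4}\quad(h\le r\le s),\qquad\delta(x,r)\lesssim rs^{-1/4}+r^{0.98}\quad(s\le r\le R_*).$$

Hence (4.2) holds, and so does (5.2) with $\lambda=Cs^{1/2}$.

Within $D_{100r}$, the level sets meeting $D_s$ lie in $\{|y_3|\lesssim s+r^{1.49}\}$. The first bound in (5.6) and Lemma 5.3 therefore give

$$\widetilde\delta(r)\lesssim\sqrt{rR_*}+r^{0.98}\big(s/r+r^{0.49}\big)\qquad(s\le r\le R).$$

The dyadic sum is at most $C(R_*+s^{0.98}+R_*^{1.47})\lesssim s^{1/2}$. This is (5.3).

Thus (5.5) holds with $\lambda=Cs^{1/2}$ at every center and every small scale, whether or not $R>s$. Iteration with a fixed small $\theta$ gives $\varepsilon(x,s)\lesssim s^{1/2}$. Campanato's criterion proves the first estimate.

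*Step 2 (the exponent $2/3$).* Let $r$ be small. If $\overline V(x,4r)\le r^{2/3}$, then (2.13) gives $\sigma(D_r(x))\lesssim r^{5/3}$. Otherwise, (3.3) with $b=1.03$ gives $\overline U(x,4r)\lesssim r^{2/3}$, and (2.11) yields the same bound. Together with Lemma 5.3, this shows that

$$|\Delta U|(D_r(x))\lesssim r^{5/3}.$$

The Newtonian potential of a measure with this growth is $C^{0,2/3}$. Locally, $U$ differs from such a potential by a bounded harmonic function. ∎

**Corollary 5.5.** *Let Assumption 1.1 hold.*

*(i) If $\operatorname{curl}J\in L^\infty_{\rm loc}(\omega)$, the dual multiplier of [8, Theorem 3.1] satisfies $\operatorname{curl}\boldsymbol m\in C^{0,1/2}_{\rm loc}(\omega)$.*

*(ii) If $J\in L^p_{\rm loc}(\omega)$ with $3<p<\infty$, then $B\in C^{0,\gamma/(4+2\gamma)}_{\rm loc}(\omega)$, where $\gamma=1-3/p$.*

*(iii) If [8, Assumption 5.4] also holds, every optimal induction of the control problem in [8] belongs to $C^{0,1/10}_{\rm loc}(\omega)$.*

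*Proof.* By [8, (3.2)], the field $\nu_\omega B+\operatorname{curl}\boldsymbol m$ has zero divergence and curl $J_{\rm sol}$ in $\omega$. Its Laplacian is locally bounded, so it is $C^1$. This proves (i).

For (ii), normalize $\nu_\omega=d_\omega=1$. Locally, $J_{\rm sol}=\operatorname{curl}F$ with $F\in W^{1,p}\subset C^{0,\gamma}$. On $D_r(x)$, let $B_0$ solve the minimization problem (2.8) with $F=0$ and the same admissible set. The two variational inequalities give

$$\int_{D_r(x)}|B-B_0|^2\le\int_{D_r(x)}(F-F(x))\cdot(B-B_0).$$

Lemma 2.3 uses only (2.8), so the estimate of Theorem 5.4 applies to $B_0$. Hence

$$\varepsilon(x,s)\lesssim(s/r)^{1/2}+(r/s)^{3/2}r^\gamma.$$

Choose $s=r^{1+\gamma/2}$.

By [8, Corollary 5.8], optimal controls are divergence-free and lie in $\boldsymbol H_0(\mathbf{curl})$. They therefore belong to $L^6_{\rm loc}$, and (iii) follows from (ii). ∎

## 6. Sharpness.

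**Theorem 6.1.** *Let $\nu\equiv1$ and $x_0\in\Omega$. There are a bounded obstacle $d\ge1$, equal to $1$ near $x_0$, and a divergence-free $J\in L^2(\Omega)^3$, vanishing near $x_0$, with the following property. For some $c>0$ and distinct points $x_k,y_k\to x_0$, the induction of (VI) satisfies*

$$|B(x_k)-B(y_k)|\ge c\Big(\frac{|x_k-y_k|}{|\log|x_k-y_k||}\Big)^{1/2}.\tag{6.1}$$

*In particular, $B$ is not $C^{0,\alpha}$ near $x_0$ for any $\alpha>1/2$.*

*Proof.* We join a harmonic field to a constant one through a layer foliated by catenoids. We use cylindrical coordinates $(r,z)$ in a small cylinder about the origin, and write $\ell(r)=\log(1/r)$.

*Step 1 (the free region).* Let $P_\mu$ be the Legendre function, and set

$$\psi=z-\frac{z^2}2+\frac{r^2}4+\frac23\,\partial_\mu\Big(|x|^\mu P_\mu(z/|x|)\Big)\Big|_{\mu=3}.$$

This function is harmonic off the closed negative $z$-axis. Its last term equals

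$$(\tfrac23z^3-zr^2)\log|x|+|x|^3Q(z/|x|),$$

with $Q$ smooth on $(-1,1]$. Near the origin in $\{z\ge0\}$,

$$\partial_z|\nabla\psi|^2=-2+o(1),\qquad|\nabla\psi(r,0)|^2=1+2r^2\ell(r)+O(r^2).$$

Hence $|\nabla\psi|=1$ on a graph $z=\gamma(r)$, and $|\nabla\psi|<1$ above it. Implicit differentiation gives

$$\gamma(r)\sim r^2\ell(r),\qquad\gamma'(r)\sim2r\ell(r).$$

Define $\varphi=\psi$ for $z\ge\gamma(r)$, and $\varphi=z$ for $z\le0$.

*Step 2 (the active layer).* For small $p>0$, put $k(p)=p\,\psi_r(p,\gamma(p))$ and $t(p)=\psi(p,\gamma(p))$. Then $k\sim p^2/2$, $k'\sim p$, and $t'\sim2p\ell(p)$. The catenoid

$$z=f(r,p):=\gamma(p)-\int_p^r\frac{k(p)}{\sqrt{u^2-k(p)^2}}\,du,\qquad r\ge p,$$

has upward unit normal $n=(k/r,\sqrt{1-k^2/r^2})$. At $r=p$, this normal equals $\nabla\psi$. Moreover,

$$f_p=\gamma'+\frac k{\sqrt{p^2-k^2}}-k'\int_p^r\frac{u^2\,du}{(u^2-k^2)^{3/2}}=(2+o(1))p\ell(p)-(1+o(1))p\log\frac rp.$$

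Thus $\frac12p\ell(p)\le f_p\le3p\ell(p)$ in a small cylinder. Since $f(r,0+)=0$ and $f(r,r)=\gamma(r)$, the catenoids foliate $\{0<z<\gamma(r)\}$.

Set $\varphi=t(p)$ on the catenoid with parameter $p$. Then $|\nabla\varphi|=t'/(n_zf_p)$ is bounded, and it equals $1$ at $r=p$. At fixed $p$,

$$\partial_r\log|\nabla\varphi|=\frac{k'r^2}{f_p(r^2-k^2)^{3/2}}-\frac{k^2}{r(r^2-k^2)}\ge\frac1{4r\ell(p)}>0.$$

Hence $a(\nabla\varphi)=n$ in the layer. This field is divergence-free because the leaves are minimal surfaces.

Both $\varphi$ and $B:=a(\nabla\varphi)$ are continuous across the interfaces. So $\varphi$ is a Lipschitz solution of (2.3) with $J=0$. The radial components of $B$ at $(r,\gamma(r))$ and $(r,0)$ differ by $(\frac12+o(1))r$, while the distance between these points is $(1+o(1))r^2\ell(r)$. This proves (6.1) for the local solution.

*Step 3 (realization in (VI)).* Translate and rescale the solution to a ball $D\Subset\Omega$ centered at $x_0$. As observed before (2.9), $B\in H^1_{\rm loc}(D)$. After shrinking $D$, we can write $B=\operatorname{curl}A_0$ with $A_0\in H^2(D)$.

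Choose $\chi\in C_c^\infty(D)$ equal to one on a smaller concentric ball $\omega$. Set $\widetilde B=\operatorname{curl}(\chi A_0)\in H^1\cap L^\infty$. Let $d=1$ in $\omega$ and $d=1+\|\widetilde B\|_\infty$ elsewhere. With $0\le\chi_1\in C_c^\infty(\omega)$ equal to one near $x_0$, define

$$\widetilde H=\widetilde B+\chi_1(\rho-1)B,\qquad J=\operatorname{curl}\widetilde H.$$

Since $\operatorname{curl}((\rho-1)B)=-\operatorname{curl}B$, we have $J\in L^2$, and $J=0$ near $x_0$. For $v\in\mathcal K$,

$$(\widetilde H-\widetilde B)\cdot(\operatorname{curl}v-\widetilde B)\le0\quad\text{a.e.}$$

Therefore the solenoidal part $A$ of $\chi A_0$, together with $\phi=0$, solves (VI). Its curl equals $B$ near $x_0$. ∎
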